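# Lower Bounds for Preconditioned Tabular DPO: Balanced Bridges and Graph-Uniform Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned direct preference optimization (PDPO) follows regularized Newton directions on a comparison graph. Its Newton limit converges locally quadratically, with a leading constant that does not involve the condition number of the graph. We determine how much of this acceleration can hold uniformly over graphs. We study the tabular problem, started at the reference policy, for a class of Newton-type methods that contains exact PDPO under every schedule and every deterministic, orthogonally equivariant second-order method. In this class, the optimal worst-case loss gap after $T$ iterations is $\Theta(\|u^\star\|_H^2/T^2)$, where $u^\star$ is a minimizer and $H$ is the initial Hessian. Accelerated gradient descent with the fixed preconditioner $H$ already attains this rate. On some graphs with $K$ responses and polynomially bounded weight ratios, merely halving the gap takes $\Omega(K^{1/3})$ iterations. When all optimal margins are at most $\delta\le1$, the optimal graph-uniform rate is linear, with factor $\Theta(\delta^2)$. The hard instances are cascades of Wheatstone bridges that are balanced for all regularization parameters at once.

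## 1 Introduction

Direct preference optimization (DPO) (Rafailov et al., 2023) fits a policy to pairwise preferences. For one prompt and a tabular policy, its loss is the negative log-likelihood of the model of Bradley & Terry (1952) on a *comparison graph*, whose vertices are responses and whose edges are compared pairs. Gradient descent slows down when the Laplacian of this graph is ill-conditioned (Vojnovic et al., 2019; Chandran et al., 2025).

Anonymous (2026) proposed to remove this dependence through the PDPO update

$$u^{t+1}=u^t-\eta_t\big(\nabla^2\mathcal L(u^t)+\gamma_tI\big)^{\dagger}\nabla\mathcal L(u^t).\tag{1}$$

Their Theorem 6.1 gives local quadratic convergence for $\eta_t=1$ and $\gamma_t=0$, with a leading constant of at most $1/2$ on every connected graph. In their synthetic experiments, about four iterations suffice on all the graphs tested. However, the neighborhood in that theorem may depend on the instance. One may therefore ask whether better schedules, momentum, or some other use of the Hessians gives a fast rate on all graphs.

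The usual lower-bound constructions do not answer this question. They hide coordinates behind terms whose curvature vanishes at the origin. In DPO, every comparison has its largest curvature at the origin, and one linear solve generally moves every score. We instead hide coordinates by cancellation. We build a four-terminal graph that transmits no signal in the linearized problem, whatever the regularization, but does transmit a signal in the nonlinear problem. A Newton-type method needs one iteration to cross each such graph.

**Contributions.** Our results concern the *admissible* methods of Definition 3.1, which start at the reference policy. They include (1) with arbitrary, instance-dependent $\eta_t$ and $\gamma_t$, and all deterministic, orthogonally equivariant second-order methods.

Firstly, we prove that the optimal graph-uniform bound on the loss gap has order $\|u^\star\|_H^2/T^2$, where $H=\nabla^2\mathcal L(0)$, even on graphs with unit weights (Proposition 5.1 and Theorem 5.2). The upper bound uses only the Hessian $H$, so all later Hessians together improve this guarantee by at most a constant factor. With polynomially bounded weight ratios, halving the initial gap can require $\Omega(K^{1/3})$ iterations.

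Secondly, we treat instances whose optimal margins are at most $\delta\le1$. The optimal graph-uniform rate is then linear, with factor $\Theta(\delta^2)$, again even with unit weights (Proposition 6.1 and Theorem 6.2). Thus no fixed margin bound, however small, yields a graph-uniform superlinear rate.

Finally, with unrestricted weights, the worst-case number of iterations needed to order the responses correctly is $\Theta(K)$ (Proposition 5.3).

## 2 Related Work

We review convergence results on comparison graphs and lower bounds in convex optimization.

**Optimization on comparison graphs.** Vojnovic et al. (2019) characterized the linear rates of gradient and minorization–maximization methods for the Bradley–Terry model through the Laplacian spectrum. Chandran et al. (2025) obtained related bounds for DPO, and Han et al. (2026) analyzed the local rates of Zermelo-type iterations. Shi et al. (2025) obtained quadratic convergence on complete graphs by changing the sampler. The closest work to ours is Anonymous (2026), whose local guarantee is consistent with our results. Our upper bounds are short applications of the fixed curvature bound of Böhning & Lindsay (1988) and of the acceleration of Nesterov (1983). The contribution lies in the matching lower bounds.

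**Lower bounds.** Chain constructions go back to Nemirovsky & Yudin (1983); see also Carmon et al. (2020). Arjevani et al. (2019) determined the second-order oracle complexity of general smooth convex optimization, including a regime where Hessians do not improve the $1/T^2$ rate. Zhang et al. (2026) treated infrequent Hessian queries, and Arjevani & Shamir (2017) studied finite sums under a linear-algebraic restriction on the method. These works are free to design the objective, and their hard functions are not DPO losses. Ouyang & Squires (2019) proved a $1/T^2$ lower bound for logistic regression, for first-order methods and without preconditioning. He (2026) proved lower bounds for specific box-constrained Newton algorithms for matrix scaling. We know of no earlier lower bound for a general class of second-order methods on the Bradley–Terry loss.

Two ingredients of our construction have precedents. Straszak & Vishnoi (2016) used a balanced bridge to stall iteratively reweighted least squares for $\ell_1$ minimization. The relation between the two kinds of arms in our bridge is an $h$-transform (Doob, 1957), a discrete form of the one linking Brownian motion to the three-dimensional Bessel process.

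## 3 Preliminaries: DPO and Newton-type methods

Fix a prompt and a set $\mathcal Y$ of $K$ responses. The scores are $u_y=\log(\pi(y)/\pi_{\rm ref}(y))$, so the reference policy corresponds to $u=0$. With $\sigma$ the logistic function and $n_{(w,l)}\ge0$ the weight of the preference $w\succ l$, the loss is

$$\mathcal L(u)=-\sum_{(w,l)}n_{(w,l)}\log\sigma\big(\beta(u_w-u_l)\big).$$

After rescaling $u$, we take $\beta=2$ throughout. The implicit rewards are then $2u$.

For an edge $e=\{y,z\}$, put $n_e=n_{(y,z)}+n_{(z,y)}>0$ and $b_e=\mathbf e_y-\mathbf e_z$, with either orientation. Let $s=\sum_{(w,l)}n_{(w,l)}(\mathbf e_w-\mathbf e_l)$. Then

$$\mathcal L(u)=\sum_en_e\log\big(2\cosh(b_e^\top u)\big)-s^\top u,\qquad H:=\nabla^2\mathcal L(0)=\sum_en_eb_eb_e^\top.\tag{2}$$

We write $\|v\|_H^2=v^\top Hv$. An *instance* is such a loss on a connected graph, with a minimizer $u^\star$ and minimum $\mathcal L^\star$. The *margin* of $e$ is $|b_e^\top u^\star|$. Optimality reads

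$$s=\sum_en_e\tanh(b_e^\top u^\star)\,b_e.\tag{3}$$

We call $n_e\tanh(u_y^\star-u_z^\star)$ the *current* from $y$ to $z$, so that $s_y$ is the net current leaving $y$.

Conversely, any connected weighted graph and any vector $u^\star$ define an instance with minimizer $u^\star$, through the exact Bradley–Terry weights $n_{(y,z)}=n_e\sigma(2(u_y^\star-u_z^\star))$. All our hard instances have this form.

For an even function $\omega:\mathbb R\to\mathbb R$, define the reweighted Laplacian

$$A_\omega(u)=\sum_en_e\,\omega(b_e^\top u)\,b_eb_e^\top.$$

The Hessian is $A_\omega(u)$ with $\omega=\cosh^{-2}$. The gradient is $A_\omega(u)u-s$ with $\omega(x)=\tanh(x)/x$ and $\omega(0)=1$.

**Definition 3.1.** Given $u^0,\dots,u^t$, let $\mathcal K_t$ be the smallest linear subspace that contains $s,u^0,\dots,u^t$ and is invariant under $A_\omega(u^j)$ for all $j\le t$ and all even $\omega$. A sequence is *admissible* if $u^0=0$ and, for each $t$, there are vectors $v^1,\dots,v^m\in\mathcal K_t$ and an odd function $\Phi:\mathbb R^m\to\mathbb R$ such that

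$$u^{t+1}_y=\Phi(v_y^1,\dots,v_y^m)\qquad\text{for all }y\in\mathcal Y.$$

In particular, any choice of $u^{t+1}\in\mathcal K_t$ is admissible, even one made with knowledge of $u^\star$. The pseudoinverse of a symmetric matrix is a polynomial in that matrix. Hence the class contains (1), line searches, momentum, cubic regularization, and any number of regularized solves with past Hessians in one iteration. The function $\Phi$ also permits Adam-type coordinatewise processing of these directions. For a tabular softmax policy, the parameter update of PDPO is (1) up to a common shift of the scores, since the transposed Jacobian $I-\pi\mathbf 1^\top$ fixes every direction orthogonal to $\mathbf 1$.

More generally, a deterministic second-order method computes $u^{t+1}$ from the values, gradients $g_j$ and Hessians $H_j$ at $u^0=0,\dots,u^t$. It is *orthogonally equivariant* if, for every orthogonal $Q$, replacing all $(g_j,H_j)$ by $(Qg_j,QH_jQ^\top)$ replaces its output by $Qu^{t+1}$.

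**Proposition 3.2.** *Every deterministic, orthogonally equivariant second-order method generates admissible sequences.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal K_t$, and put $Q=2P-I$. Then $Qg_j=g_j$, because $g_j\in\mathcal K_t$. Also $QH_jQ^\top=H_j$, because $H_j$ is symmetric and preserves $\mathcal K_t$. Hence $Qu^{t+1}=u^{t+1}$, that is, $u^{t+1}\in\mathcal K_t$. □

Some restriction on the method is unavoidable. By (2), the pair $\nabla\mathcal L(0)=-s$ and $\nabla^2\mathcal L(0)=H$ determines the loss, so an unrestricted method could return a minimizer after one oracle call.

## 4 Geometry of balanced bridges

### 4.1 A bridge balanced for every regularization

An *arm* is a graph with layers $1,\dots,\ell$, where $\ell\ge3$ and the first and last layers are single vertices. Its $i$-th *link* is the complete bipartite graph between layers $i$ and $i+1$. The total weight of a link is divided equally among its edges.

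Choose positive integers $p_i,q_i$ for $1<i<\ell$ such that

$$h_i:=\sqrt{\ell q_i/p_i}\in[i,i+\tfrac12],\tag{4}$$

and put $h_1=1$ and $h_\ell=\ell$. A *straight arm* has $p_i$ vertices in each inner layer $i$, and a *crossed arm* has $q_i$. Their link weights are, respectively,

$$c_i=\frac{\ell}{h_{i+1}-h_i},\qquad c_i^\times=\frac{h_ih_{i+1}}{h_{i+1}-h_i}\qquad(1\le i<\ell).$$

We use two choices of layer sizes.

- The *rational choice* is $p_i=\ell$ and $q_i=i^2$. It gives $h_i=i$ and rational weights.
- The *small choice* is $p_i=\lceil\ell/i\rceil$ and $q_i=\lceil i^2p_i/\ell\rceil$. It satisfies (4), since $i^2\le h_i^2\le i^2+\ell/p_i\le i^2+i$.

Telescoping and the bounds $\frac12\le h_{i+1}-h_i\le\frac32$ give

$$\sum_i\frac1{c_i}=\sum_i\frac1{c_i^\times}=R:=1-\frac1\ell,\qquad c_i\ge\frac{2\ell}3,\qquad \frac53\le c_1^\times\le2,\qquad c_i^\times\ge4\ \ (i\ge2).\tag{5}$$

The two arms thus have the same resistance. However, since $|\tanh|<1$, a crossed arm carries a current of less than $2$, whereas a straight arm can carry a current of order $\ell$.

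A *bridge* has inputs $y^+,y^-$ and outputs $z^+,z^-$. It consists of two straight arms, from $y^\pm$ to $z^\pm$, and two crossed arms, from $y^\pm$ to $z^\mp$. Its *mirror* $\tau$ is the weight-preserving involution that exchanges $y^+$ with $y^-$, $z^+$ with $z^-$, and the two arms of each kind.

A vector on the bridge is *balanced* if there is $\phi\in\mathbb R^\ell$ with $\phi_\ell=0$ such that the vector equals $\pm\phi_i$ on layer $i$ of the straight arm leaving $y^\pm$, and $\pm\phi_i/h_i$ on layer $i$ of the crossed arm leaving $y^\pm$. Balanced vectors vanish at the outputs.

**Proposition 4.1.** *The Laplacian of a bridge maps balanced vectors to balanced vectors.*

*Proof.* See Section A.1. □

For example, take $\ell=3$ with the rational choice. A straight arm is three parallel paths with edge weights $(1,1)$, and a crossed arm is four parallel paths with edge weights $(\frac12,\frac32)$. In the linear problem with regularization $\gamma$, input $1$ and output $0$, both arms deliver the current $3/(2+\gamma)$. Opposite inputs therefore cancel at each output for every $\gamma$.

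### 4.2 Cascades of bridges

Fix a bridge, an integer $k\ge1$ and a number $\rho>0$. Let $C_1$ be the bridge. To build $C_j$:

1. Take $k$ copies of $C_{j-1}$ and multiply their weights by $\rho$.
2. Connect them in series, identifying $z^-$ of copy $i$ with $z^+$ of copy $i+1$.
3. Add a new *top bridge*, whose inputs $y^+$ and $y^-$ are $z^+$ of the first copy and $z^-$ of the last copy.

The outputs of $C_j$ are those of its top bridge. The mirror of the top bridge extends to $C_j$ by sending vertex $x$ of copy $i$ to vertex $\tau x$ of copy $k+1-i$.

The *cascade* $C_D$ contains $k^{D-j}$ copies of $C_j$, each of which meets the other edges only at its outputs. Their top bridges form *level* $j$, and their weights carry the factor $\rho^{D-j}$. An instance on $C_D$ is *driven* if $s$ is a multiple of $\sum(\mathbf e_{y^+}-\mathbf e_{y^-})$, where the sum runs over the bridges of level $1$.

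**Proposition 4.2 (One level per iteration).** *Consider a driven instance on $C_D$, an admissible sequence, and $0\le t\le D$. Then $u^t$ vanishes on every bridge of level greater than $t$, and at the outputs of $C_D$.*

*Proof.* See Section A.2. □

Multiplying all preference weights by a constant changes neither the minimizers nor the admissible sequences. Rational edge weights can therefore be removed by the next proposition. For $v\in\mathbb R^{\mathcal Y}$, define its *lift* to $\mathcal Y\times\mathbb Z_M$ by $\tilde v_{(y,i)}=v_y$.

**Proposition 4.3.** *Suppose that an instance has integer weights $2\le n_e\le M$. There is an instance on $\mathcal Y\times\mathbb Z_M$, with unit edge weights and minimizer $\tilde u^\star$, whose admissible sequences are the lifts of the original ones. Lifting multiplies loss values and squared $H$-norms by $M$, and it preserves the set of score differences across edges.*

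*Proof.* See Section A.3. □

## 5 Global rate: one Hessian is enough

We first record what a fixed preconditioner achieves.

**Proposition 5.1.** *For every instance and every $T\ge1$, accelerated gradient descent with the preconditioner $H$ gives an admissible sequence with*

$$\mathcal L(u^T)-\mathcal L^\star\le\frac{2\|u^\star\|_H^2}{(T+1)^2}.$$

*Proof.* For a convex function $F$ on a Euclidean space, with $1$-Lipschitz gradient and a minimizer $x^\star$, the accelerated method satisfies $F(x^T)-F(x^\star)\le2\|x^0-x^\star\|^2/(T+1)^2$ after $T$ gradient queries (Beck & Teboulle, 2009, Theorem 4.4). Apply this to $\mathcal L$ on $\mathbf 1^\perp$, with the inner product given by $H$ and $x^0=0$. The gradient is $H^\dagger\nabla\mathcal L$, which is $1$-Lipschitz because $0\preceq\nabla^2\mathcal L\preceq H$. The $T$ query points, followed by the output, are linear combinations of earlier such gradients. They therefore form an admissible sequence. □

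The following theorem shows that this bound is optimal among admissible methods.

**Theorem 5.2 (Global lower bound).** *For every integer $D\ge1$, there is an instance with $K\le400D^3$ and $\max_en_e/\min_en_e=O(D^4)$ such that*

$$\mathcal L(0)-\mathcal L^\star\ge\frac{\|u^\star\|_H^2}{360D^2}>0,\tag{6}$$

*and every admissible sequence satisfies, for all $t\ge0$,*

$$\mathcal L(u^t)-\mathcal L^\star\ge\Big(1-\frac{23t}{D}\Big)\big(\mathcal L(0)-\mathcal L^\star\big).\tag{7}$$

*If the bound on $K$ is dropped, the instance can be chosen with unit edge weights.*

*Proof.* See Section B.2. □

By (7), halving the gap takes at least $D/46=\Omega(K^{1/3})$ iterations. Taking $D=46T$ gives $\mathcal L(u^T)-\mathcal L^\star=\Omega(\|u^\star\|_H^2/T^2)$, which matches Proposition 5.1.

The instance contains nearly deterministic preferences, with margins of order $D^2$. Margins that grow with $D$ are necessary for a sublinear rate, as Proposition 6.1 will show.

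When the weights may vary exponentially, bridges of constant size suffice, and the dependence on $K$ can be determined up to a constant.

**Proposition 5.3.** *On every instance, some admissible sequence reaches a minimizer within $K-1$ iterations. Conversely, for every $D\ge1$, there is a weighted instance with $K=16D+2$ and two responses $z^\pm$ with $u^\star_{z^\pm}=\pm1$, such that every admissible sequence has $u^t_{z^+}=u^t_{z^-}$ for all $t\le D$.*

*Proof.* See Section B.3. □

## 6 Small margins: the optimal rate is linear

We now assume that all margins are at most $\delta$. At $u=0$, the leading contraction factor $c_\star\max_e|\Delta_e|$ in Theorem 6.1 of Anonymous (2026) is then at most $\delta^2$. Indeed, in our normalization their $c_\star$ is at most $\frac12\tanh\delta$, and each reward-difference error $|\Delta_e|$ is at most $2\delta$. Clipping the nonlinearity sustains this factor on every graph.

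**Proposition 6.1.** *Suppose that all margins are at most $\delta$. Let $\psi$ be the continuous function that equals $\tanh$ on $[-\delta,\delta]$ and has slope $1$ elsewhere. The sequence*

$$u^0=0,\qquad u^{t+1}=u^t-H^\dagger\Big(\sum_en_e\psi(b_e^\top u^t)\,b_e-s\Big)$$

*is admissible, and $\|u^T-u^\star\|_H\le(\tanh\delta)^{2T}\|u^\star\|_H$ for all $T$.*

*Proof.* The sum equals $A_\omega(u^t)u^t$ for the even function $\omega(x)=\psi(x)/x$, so the sequence is admissible. The function $\chi(x)=x-\psi(x)$ is $\tanh^2\delta$-Lipschitz. By (3) and the margin bound,

$$H(u^{t+1}-u^\star)=\sum_en_e\big[\chi(b_e^\top u^t)-\chi(b_e^\top u^\star)\big]b_e.$$

Taking the inner product with $u^{t+1}-u^\star$ and applying the Cauchy–Schwarz inequality gives $\|u^{t+1}-u^\star\|_H\le\tanh^2\delta\,\|u^t-u^\star\|_H$. □

A superlinear rate would require this factor to improve as the iteration proceeds. No admissible method achieves that uniformly over graphs.

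**Theorem 6.2 (Lower bound under small margins).** *For every $\delta\in(0,1]$ and every integer $T\ge1$, there is an instance with unit edge weights, all margins at most $\delta$,*

$$K\le216\,(1300/\delta^2)^{2T}\qquad\text{and}\qquad\|u^\star\|_\infty\le(T+1)\delta/2,$$

*on which every admissible sequence satisfies, for all $t\le T$,*

$$\|u^t-u^\star\|_H\ge\frac15\Big(\frac{\delta^2}{1300}\Big)^{T}\|u^\star\|_H,\qquad\max_e\big|b_e^\top(u^t-u^\star)\big|\ge\frac\delta4.\tag{8}$$

*Proof.* See Section C. □

The second inequality explains why the quadratic phase is delayed. For fixed $\delta$, the largest error on a comparison stays within a constant factor of its initial bound for $\Omega(\log K)$ iterations. The first inequality also holds in the norm of $\nabla^2\mathcal L(u^\star)$, up to the factor $\cosh\delta$.

The theorem also covers rewards in a unit interval, the setting of the synthetic experiments of Anonymous (2026). Take $\delta=1/(2T+2)$. The rewards $2u^\star$ then lie in $[-\frac12,\frac12]$, and $\log K=O(T\log(T+1))$. After $T$ iterations, some compared pair still has a reward-difference error of at least $1/(4T+4)$.

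## 7 Conclusion and Perspective

For tabular DPO and admissible methods, a single preconditioner attains the optimal graph-uniform rates: order $\|u^\star\|_H^2/T^2$ in general, and a linear factor of order $\delta^2$ under small margins. Any superlinear guarantee in this class must therefore depend on the graph.

The bounds concern exact directions. They carry over to the random-walk version of PDPO in the limit of many samples, for any fixed finite schedule with $\gamma_t>0$. Indeed, that estimator is unbiased and uniformly bounded, and its mean is continuous in $u$, so the sampled iterates converge in probability to those of (1). We make no claim for a finite number of samples, for neural parameterizations, or for methods outside Definition 3.1, such as box-constrained Newton steps (Cohen et al., 2017). It remains open whether the exponent $1/3$ for halving the gap is optimal under polynomially bounded weight ratios.

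## A Proofs for the geometry of balanced bridges

This section proves Propositions 4.1 to 4.3. We call a vector $v$ *odd* if $v\circ\tau=-v$.

### A.1 Invariance of balanced vectors

The proof compares the linear currents in the two arms leaving $y^+$.

*Proof of Proposition 4.1.* Let $A$ be the Laplacian, and let $v$ be balanced with profile $\phi$. Since $v$ is odd and $\tau$ preserves weights, $Av$ is odd. Put $J_i=c_i(\phi_i-\phi_{i+1})$ and $J_i^\times=c_i^\times(\phi_i/h_i-\phi_{i+1}/h_{i+1})$. Then

$$J_i^\times=\frac{h_{i+1}\phi_i-h_i\phi_{i+1}}{h_{i+1}-h_i}=\phi_i+\frac{h_i}{\ell}J_i=\phi_{i+1}+\frac{h_{i+1}}{\ell}J_i.\tag{9}$$

For $1<i<\ell$, the value of $Av$ on layer $i$ of the straight arm leaving $y^+$ is $(J_i-J_{i-1})/p_i$. By (9) and $\ell q_i=h_i^2p_i$, its value on layer $i$ of the crossed arm leaving $y^+$ is

$$\frac{J_i^\times-J_{i-1}^\times}{q_i}=\frac{h_i}{\ell q_i}(J_i-J_{i-1})=\frac1{h_i}\cdot\frac{J_i-J_{i-1}}{p_i}.$$

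The output $z^+$ ends the straight arm from $y^+$ and the crossed arm from $y^-$. Hence (9) and $h_\ell=\ell$ give $(Av)_{z^+}=-J_{\ell-1}+J^\times_{\ell-1}=\phi_\ell=0$. At the inputs, balance requires only oddness, because $h_1=1$. Thus $Av$ is balanced. □

### A.2 Confinement of the iterates

We construct nested subspaces that contain the spaces $\mathcal K_t$.

*Proof of Proposition 4.2.* Put $W_0=\{0\}$. For $1\le t\le D$, let $W_t$ consist of the vectors obtained as follows: take an odd vector on $C_t$ that vanishes at the outputs, place it on every copy of $C_t$, and extend by zero. This is consistent, because copies share only outputs. Let $V_t\subseteq W_t$ be the subspace in which the chosen vector is also balanced on the top bridge. We establish three facts.

(i) *$W_{t-1}\subseteq V_t$ and $s\in V_t$.* A member of $W_{t-1}$ is the same on all copies of $C_t$. It is odd on each copy, by the definition of the mirror. It vanishes on the bridges of level $t$, so it is balanced there. Moreover, $s\in V_1$, with a profile of the form $(\phi_1,0,\dots,0)$, and $V_1\subseteq W_1\subseteq V_2\subseteq\cdots$.

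(ii) *If $u\in W_{t-1}$ and $\omega$ is even, then $A_\omega(u)V_t\subseteq V_t$.* Let $v\in V_t$. It vanishes at both ends of every edge outside the copies of $C_t$. Hence $A_\omega(u)v$ is a sum of identical contributions, one from the edges of each copy.

Fix a copy. Since $u$ is odd and $\omega$ is even, the mirror preserves the weights $n_e\omega(b_e^\top u)$, so the contribution is odd. On the top bridge, $u=0$, and all weights are multiplied by the same number $\omega(0)$. By Proposition 4.1, its edges contribute a balanced vector. The other edges of the copy meet the top bridge only at its inputs. They contribute opposite amounts there, which changes only $\phi_1$. The total contribution is therefore balanced on the top bridge, and in particular it vanishes at the outputs. This proves (ii).

(iii) *An odd function, applied coordinatewise to vectors in $V_t$, produces a vector in $W_t$.* Indeed, it preserves common zeros, oddness, and equality between copies.

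Now suppose that $u^0,\dots,u^{t-1}\in W_{t-1}$, which holds for $t=1$. Facts (i) and (ii) give $\mathcal K_{t-1}\subseteq V_t$, and fact (iii) gives $u^t\in W_t$. By induction, $u^t\in W_t$ for all $t\le D$, which implies the claim. □

### A.3 Reduction to unit weights

*Proof of Proposition 4.3.* Orient each edge $e$ from $y$ to $z$, and join $(y,i)$ to $(z,i+j)$ for all $i\in\mathbb Z_M$ and $0\le j<n_e$. Since $2\le n_e\le M$, this bipartite graph is simple, connected and $n_e$-regular. The union of these graphs is therefore simple and connected. Give it unit weights and the minimizer $\tilde u^\star$.

By regularity and (3), the new vector $s$ is the lift of the old one. Likewise, the new reweighted Laplacian at $\tilde u$ maps $\tilde v$ to the lift of $A_\omega(u)v$. Coordinatewise maps commute with lifting. By induction, the spaces $\mathcal K_t$ and the admissible sequences are the lifts of the original ones. Finally, each edge of weight $n_e$ has become $Mn_e$ unit edges with the same score difference, which gives the remaining claims. □

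## B Proofs for the global rate

This section proves Theorem 5.2 and Proposition 5.3.

### B.1 Preliminaries

An arm *carries the current $I$* if $u^\star$ is constant on its layers and drops by $\operatorname{artanh}(I/c)$ across each link of weight $c$. Every link then carries the total current $I$, shared equally among its edges, so the net current at each inner vertex is zero. The total drops along a straight and a crossed arm are

$$U(I)=\sum_i\operatorname{artanh}(I/c_i),\qquad U^\times(I)=\sum_i\operatorname{artanh}(I/c_i^\times).$$

Suppose that a bridge has values $\pm a$ at $y^\pm$ and $\pm\varepsilon$ at $z^\pm$, where

$$a-\varepsilon=U(I),\qquad a+\varepsilon=U^\times(I^\times).\tag{10}$$

We fill in the inner values so that the straight and crossed arms leaving $y^\pm$ carry $\pm I$ and $\pm I^\times$. The bridge then draws $I+I^\times$ from $y^+$ and delivers $I-I^\times$ to $z^+$, with opposite amounts at $y^-$ and $z^-$. Scaling its weights scales these amounts by the same factor.

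Convexity and $\operatorname{artanh}(3/5)=\log2<18/25$ give

$$\operatorname{artanh}x\le\tfrac65x\qquad(0\le x\le\tfrac35).\tag{11}$$

Finally, (2) and (3) split the loss gap into nonnegative terms:

$$\mathcal L(u)-\mathcal L^\star=\sum_en_eB(b_e^\top u,b_e^\top u^\star),\qquad B(x,m)=\log\frac{\cosh x}{\cosh m}-(x-m)\tanh m\ge0.\tag{12}$$

Since $B(0,m)=\int_0^{\tanh m}\operatorname{artanh}x\,dx=\sum_{i\ge1}\frac{\tanh^{2i}m}{2i(2i-1)}$, we have

$$\tfrac12\tanh^2m\le B(0,m)\le(\log2)\tanh^2m.\tag{13}$$

### B.2 A chain of long bridges

The crossed arms saturate at the minimizer, so each bridge diverts only a bounded amount of current. The initial loss gap is consequently spread over the whole chain.

*Proof of Theorem 5.2.* Take $\ell=10D$ and $k=\rho=1$, with either choice of layer sizes. The cascade is a chain of $D$ bridges. Denote the inputs of bridge $j$ by $z_{j-1}^\pm$ and its outputs by $z_j^\pm$.

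**The minimizer.** By (5) and (11), we have $U(I)\le\frac65I$ for $0\le I\le4D$, and $U^\times(1)\le\frac65$. Moreover, $U^\times(x)\to\infty$ as $x\uparrow c_1^\times\le2$.

We define values $v_j$ and currents $S_j$ backwards, starting from $v_D=1$ and $S_D=0$. Let $j\ge1$, and suppose that $v_j\ge1$ and $2(D-j)\le S_j\le4(D-j)$. Consider the equation

$$U^\times(x)=2v_j+U(S_j+x),\qquad1\le x<c_1^\times.\tag{14}$$

Its right side is at least $2$, and it stays bounded because $S_j+x\le4D-2$. The intermediate value theorem gives a solution $x$. Put

$$I_j^\times=x,\qquad I_j=S_j+x,\qquad v_{j-1}=v_j+U(I_j),\qquad S_{j-1}=S_j+2x.\tag{15}$$

The inductive bounds then hold for $j-1$.

Set $u^\star=\pm v_j$ at $z_j^\pm$. By (14) and (15), bridge $j$ satisfies (10) with $a=v_{j-1}$ and $\varepsilon=v_j$, and we fill in its inner values accordingly. It draws $S_{j-1}$ and delivers $S_j$. The net current therefore vanishes everywhere except at $z_0^\pm$. By (3), $s=S_0(\mathbf e_{z_0^+}-\mathbf e_{z_0^-})$, so the instance is driven. We also have

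$$2(D-j)+1\le I_j\le4(D-j)+2,\qquad I_j+I_j^\times\le4D,\qquad v_j\le v_0\le1+\tfrac65\cdot2D^2\le4D^2.$$

**The loss gap.** Let $G_j$ be the contribution of bridge $j$ to (12) at $u=0$. On an arm carrying the current $I$, we have $\sum_en_e\tanh^2(b_e^\top u^\star)=RI^2$. Thus (13) gives

$$RI_j^2\le G_j\le2(\log2)R\big(I_j^2+(I_j^\times)^2\big)\le23RD^2.$$

In particular,

$$\mathcal L(0)-\mathcal L^\star=\sum_jG_j\ge R\sum_{i=0}^{D-1}(2i+1)^2\ge RD^3.\tag{16}$$

For $t\le D$, Proposition 4.2 and (12) yield

$$\mathcal L(u^t)-\mathcal L^\star\ge\sum_{j>t}G_j\ge\mathcal L(0)-\mathcal L^\star-23RD^2t.$$

Together with (16), this proves (7). For $t>D$, the right side of (7) is negative.

**The norm of the minimizer.** We bound the contributions to $\|u^\star\|_H^2$.

- By (11), a straight arm contributes at most $(\frac65)^2R(4D)^2\le24D^2$.
- The first link of a crossed arm has weight at most $2$ and drop at most $2v_0$. It contributes at most $128D^4$.
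- The other links of a crossed arm have weight at least $4$ and current less than $2$. By (11), they contribute at most $(\frac65)^2\cdot4R\le6$ in total.

There are $2D$ arms of each kind, so $\|u^\star\|_H^2\le316D^5$. Since $R\ge9/10$, inequality (16) implies (6).

**Size and weights.** For the small choice, $p_i\le2\ell/i$ and $q_i\le2i$, so $p_i+q_i\le2\ell+2$. A bridge has at most $4+2(\ell-2)(2\ell+2)\le4\ell^2$ vertices, and hence $K\le400D^3$. Link weights lie in $[1,2\ell^2]$, and each layer has at most $2\ell$ vertices. Edge weights therefore lie in $[1/(4\ell^2),2\ell^2]$.

For the last assertion, use the rational choice, scale the weights to integers that are at least $2$, and apply Proposition 4.3. □

### B.3 Unrestricted weights

*Proof of Proposition 5.3.* For the first claim, we may assume that $s\ne0$. The loss is strictly convex on $\mathbf 1^\perp$ and attains its minimum there, so its sublevel sets in $\mathbf 1^\perp$ are compact. Let $u^{t+1}$ minimize $\mathcal L$ over $\mathcal K_t$, which lies in $\mathbf 1^\perp$ by induction. Unless $u^{t+1}$ is a global minimizer, its gradient is a nonzero member of $\mathcal K_{t+1}$ orthogonal to $\mathcal K_t$. If none of $u^1,\dots,u^{K-1}$ were a minimizer, we would have $\dim\mathcal K_{K-1}\ge K$, which is impossible.

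For the second claim, take $\ell=3$ with the rational choice, $k=1$ and $\rho=9$. The link weights are $c=(3,3)$ and $c^\times=(2,6)$. Each bridge has $14$ inner vertices, so $K=16D+2$.

Repeat the recursion (14)–(15) from $v_D=1$ and $S_D=0$, with its last formula replaced by $S_{j-1}=(S_j+2x)/9$. Inductively, $0\le S_j\le\frac12$. Thus $S_j+x\le\frac52<3$, the right side of (14) stays bounded, and a solution exists as before. Bridge $j$ draws $9^{D-j}(S_j+2x)=9^{D-j+1}S_{j-1}$, which for $j\ge2$ is what bridge $j-1$ delivers. The instance is therefore driven, and Proposition 4.2 applies to the outputs $z_D^\pm$. □

## C Proofs for small margins

This section proves Theorem 6.2. Throughout, $\ell=3$ with the rational choice, so that

$$U(I)=2\operatorname{artanh}(I/3),\qquad U^\times(I)=\operatorname{artanh}(I/2)+\operatorname{artanh}(I/6).$$

Let $f$ and $g$ be the inverses of $U$ and $U^\times$. Both are odd, increasing and $\frac32$-Lipschitz on $\mathbb R$, and $f(x)=3\tanh(x/2)$.

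### C.1 Cubic imbalance of a bridge

**Lemma C.1.** *For $0<\alpha\le\frac12$, it holds that $f(\alpha)-g(\alpha)\ge\alpha^3/54$.*

*Proof.* Put $x=g(\alpha)\in(0,2)$. By (11), $U^\times(\alpha)\le\frac45\alpha$, so $x\ge\alpha$. The power series of $\operatorname{artanh}$ gives

$$\alpha-U(x)=U^\times(x)-U(x)=\sum_{i\ \mathrm{odd}}\frac{x^i}{i}\big(2^{-i}+6^{-i}-2\cdot3^{-i}\big).$$

Every term is nonnegative by convexity, since $\frac13$ is the mean of $\frac12$ and $\frac16$. The term $i=3$ equals $x^3/54$. As $f'\ge1$ on $[0,\frac12]$, we obtain $f(\alpha)-g(\alpha)=f(\alpha)-f(U(x))\ge x^3/54\ge\alpha^3/54$. □

### C.2 Amplification by series connection

A bridge turns an input of order $\delta$ into an output of order $\delta^3$. Connecting about $\delta^{-2}$ outputs in series restores the signal for the next level.

*Proof of Theorem 6.2.* Put

$$\alpha=\delta/2,\qquad D=T+1,\qquad k=\rho=\lceil324/\alpha^2\rceil\le1300/\delta^2.$$

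**Terminal values.** We choose $0<\varepsilon_j<a_j\le\alpha$ for $j=D,\dots,1$. Write

$$I_j^{\rm in}=f(a_j-\varepsilon_j)+g(a_j+\varepsilon_j),\qquad I_j^{\rm out}=f(a_j-\varepsilon_j)-g(a_j+\varepsilon_j).$$

By Section B.1, these are the currents drawn and delivered by an unscaled bridge with inputs $\pm a_j$ and outputs $\pm\varepsilon_j$. The Lipschitz bounds give $0<I_j^{\rm in}\le3\alpha$.

Set $a_D=\alpha$. The function $\varepsilon\mapsto f(\alpha-\varepsilon)-g(\alpha+\varepsilon)$ is positive at $0$, by Lemma C.1, and negative at $\alpha$. Choose $\varepsilon_D\in(0,\alpha)$ with $I_D^{\rm out}=0$.

Given level $j\ge2$, set $\varepsilon_{j-1}=a_j/k$. The function $a\mapsto f(a-\varepsilon_{j-1})-g(a+\varepsilon_{j-1})$ is negative at $a=\varepsilon_{j-1}$. At $a=\alpha$, Lemma C.1 and $k\alpha^2\ge324$ show that it is at least

$$\frac{\alpha^3}{54}-\frac{3\alpha}k\ge\frac{3\alpha}k\ge\frac{I_j^{\rm in}}k.$$

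We can therefore choose $a_{j-1}\in(\varepsilon_{j-1},\alpha]$ with

$$kI_{j-1}^{\rm out}=I_j^{\rm in}.\tag{17}$$

**The minimizer.** Define a vector $r_j$ on $C_j$ recursively. On the top bridge, use the inputs $\pm a_j$, the outputs $\pm\varepsilon_j$, and the inner values of Section B.1. For $j\ge2$, on the $i$-th copy of $C_{j-1}$, use $r_{j-1}$ shifted by the constant $a_j-(2i-1)a_j/k$. Since $\varepsilon_{j-1}=a_j/k$, these values agree at all identified vertices. Put $u^\star=r_D$.

Shifts do not affect currents. At a junction of two consecutive copies, their output currents cancel. At an input of a bridge of level $j\ge2$, the currents cancel by (17) and $\rho=k$. The outputs of $C_D$ receive no net current. All bridges of level $1$ draw the same current, so the instance is driven.

Every arm has total drop at most $2\alpha$ in absolute value, and its link drops have a common sign. Hence all margins are at most $\delta$. Each top bridge has values in $[-\alpha,\alpha]$, and each shift has size at most $\alpha$. Thus $\|r_j\|_\infty\le j\alpha$, which gives the bound on $\|u^\star\|_\infty$.

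**The error.** By Proposition 4.2, $u^t$ vanishes on the bridge of level $D$ for all $t\le T$. Each crossed arm of this bridge has two links and a drop of at least $\alpha$ in absolute value. Some edge therefore has error at least $\alpha/2=\delta/4$.

By the Cauchy–Schwarz inequality, each of these two arms contributes at least $\alpha^2/R=\frac32\alpha^2$ to the squared error. Hence

$$\|u^t-u^\star\|_H^2\ge3\alpha^2.$$

On the other hand, an unscaled bridge contributes at most $2\big(\frac32\alpha^2+6(2\alpha)^2\big)=51\alpha^2$ to $\|u^\star\|_H^2$. Level $j$ has $k^{D-j}$ bridges, each scaled by $k^{D-j}$. Therefore

$$\|u^\star\|_H^2\le51\alpha^2\sum_{i=0}^{T}k^{2i}\le52\alpha^2k^{2T}.$$

Since $3/52>1/25$ and $k\le1300/\delta^2$, this proves (8).

**Unit weights.** The cascade has at most $2k^T$ bridges, each with $18$ vertices. An unscaled bridge has edge weights $1$, $\frac12$ and $\frac32$. After multiplication by $4$, all weights of the cascade are integers in $[2,6k^T]$. Proposition 4.3 with $M=6k^T$ gives a unit-weight instance with $K\le216k^{2T}$, and it preserves the margin bound, the bound on $\|u^\star\|_\infty$, and (8). □
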